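\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X(\Delta)}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Compressive Identification of Linear Operators with Subexponential Noise Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heckel and B\"olcskei proved that a linear operator is stably identifiable from one input-output measurement if its spreading function occupies an unknown union of cells, each of area $1/L$, with total area $\Delta\le 1/2$. Their argument gives no bound on the condition number of the identification. We prove such bounds for Dirac trains with random weights. For every $\Delta<1/2$, the condition number is at most $\exp(L^{1/2+o(1)})$, uniformly over all support regions. For $\Delta<1/4$ it is at most $L^{O(\log L)}$. This already holds for the trains used by Heckel and B\"olcskei, for which polynomial growth is unavoidable. Furthermore, if the operator is arbitrary but does not depend on the weights, then noise is amplified by at most $L^{O(\log L)}$ in the entire range $\Delta<1/2$.
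\end{abstract}

\section{Introduction}
A radar scene or a radio channel is measured by sending a known waveform $x$ through it and recording the response. The usual model for the response is
\begin{equation}
(Hx)(t)=\iint s_H(\tau,\nu)\,x(t-\tau)e^{2\pi\ii\nu t}\,d\nu\,d\tau, \label{eq:io}
\end{equation}
and the task is to recover the spreading function $s_H$. Kailath \cite{Kai} and Bello \cite{Bel} found that, for a known support region of $s_H$, the critical area is one. Rigorous proofs are due to Kozek and Pfander \cite{KP} and to Pfander and Walnut \cite{PW06}. For an unknown support region, Heckel and B\"olcskei \cite{HB11,HB13} and, independently, Pfander and Walnut \cite{PW16} showed that identification remains possible up to area $1/2$.

In these results the support region is covered by cells of area $1/L$. Stability follows because finitely many matrices have full rank. This does not say how much noise is amplified when $L$ is large, as it must be if the region is finely fragmented or widely spread. Full rank is compatible with very poor conditioning. Even in a rectangular i.i.d.\ Gaussian matrix of fixed aspect ratio, the worst square submatrix has an exponentially small singular value \cite{Shm}.

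\paragraph*{Contributions}
We make the main theorem of \cite{HB11} quantitative at every area $\Delta<1/2$. One random probing signal identifies all operators with condition number $\exp(L^{1/2+o(1)})$, and with condition number $L^{O(\log L)}$ if $\Delta<1/4$. For each fixed operator, the second rate holds for all $\Delta<1/2$. We also show that no choice of probing signals keeps the condition number bounded.

\paragraph*{Relation to previous work}
The rank property used in \cite{HB11} was proved in \cite{LPW} for prime $L$ and in \cite{Mal} for all $L$. The recent explicit construction in \cite{Li} expressly makes no claim about the singular values of the submatrices. Good conditioning is known for one support of $O(L/\log L)$ cells \cite{PR}. The restricted isometry theorem of Krahmer, Mendelson, and Rauhut \cite{KMR} gives it for all supports of $O(L/\log^4L)$ cells. Both results require $\Delta\to0$. The frame bounds in \cite{SS} concern overcomplete systems. We know of no earlier subexponential bound at any fixed $\Delta>0$.

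Our proofs borrow several tools. The incoherence of low-rank tangent spaces with a unitary operator basis is from Gross \cite{Gro}. Coverings of the nuclear norm ball in such bases appear in Liu \cite{Liu}, and we construct one by the online learning argument of \cite{ACHKN}. Bounding the entropy of a sum scale by scale follows Hochman and Shmerkin \cite{HS}. Comparing integrals over a domain and over a slice by the Ohsawa--Takegoshi theorem is a standard device, see \cite{DK}.

\paragraph*{Notation}
$\|\cdot\|$ is the Euclidean, Frobenius, or $L^2$ norm. The operator and nuclear norms are $\|\cdot\|_\op$ and $\|\cdot\|_*$, and $\sigma_1\ge\sigma_2\ge\dots$ are singular values. A set is $a$-separated if its mutual distances exceed $a$. Logarithms are natural. Entropy, differential entropy, and mutual information are $\mathsf H$, $\mathsf h$, and $\mathsf I$. The constant $C$ may change from line to line and depends only on the parameters $\Delta,\delta,\eta,\varepsilon,\rho$ introduced below.

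\section{Problem Formulation}
We consider operators \eqref{eq:io} with compactly supported $s_H\in L^2(\mathbb R^2)$ and set $\|H\|=\|s_H\|$. Probing signals are distributions, in the functional-analytic setting of \cite{KP,PW06}.

\subsubsection*{Restrictions on the spreading function}
Fix $T>0$ and $L\in\mathbb N$. For $\Gamma\subseteq\{0,\dots,L-1\}^2$ let
\[
M_\Gamma=\bigcup_{(k,m)\in\Gamma}[kT,(k+1)T)\times\Big[\frac m{TL},\frac{m+1}{TL}\Big),
\]
a region of area $|\Gamma|/L$. As in \cite{HB11}, $\X$ is the set of all $H$ such that $s_H$ is supported in some $M_\Gamma$ of area at most $\Delta$.

\subsection{Identifiability}
\begin{definition}
The signal $x$ stably identifies $\X$ if there are $0<\alpha\le\beta<\infty$ with
\[
\alpha\|H_1-H_2\|\le\|H_1x-H_2x\|\le\beta\|H_1-H_2\|\qquad\text{for all }H_1,H_2\in\X.
\]
The condition number $\kappa(x,\Delta)\in[1,\infty]$ is the infimum of $\beta/\alpha$.
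\end{definition}

\subsection{Probing signals}
For $N\in\mathbb N$ put $n=LN^2$ and $T'=T/N$. For $g\in\mathbb C^n$, indexed modulo $n$, let
\[
x_{N,g}(t)=\sqrt{T'}\sum_{k\in\mathbb Z}g_k\,\delta(t-kT').
\]
The signals of \cite{HB11} are those with $N=1$.

Let $(\mathsf Dg)_p=g_{p-1}$ and $(\mathsf Mg)_p=e^{2\pi\ii p/n}g_p$. The matrices $B_\gamma=n^{-1/2}\mathsf M^m\mathsf D^k$, $\gamma=(k,m)\in\mathbb Z_n^2$, form an orthonormal basis of $\mathbb C^{n\times n}$. We write $X_\gamma$ for the coefficients of $X$, and call $X$ \emph{$s$-sparse} if at most $s$ of them are nonzero. Let $V_S$ be the span of $\{B_\gamma:\gamma\in S\}$. The orthogonal projections onto $V_S$ and onto a subspace $E$ are $\Pi_S$ and $\Pi_E$. Finally, put $S(\Gamma)=N\Gamma+\{0,\dots,N-1\}^2$, so that $|S(\Gamma)|/n$ is the area of $M_\Gamma$.

The next lemma is the Zak transform reduction of \cite{PW06,HB11}, on a refined grid.

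\begin{lemma}\label{le:zak}
Let $s_H$ be supported in $M_\Gamma$. For $(t,f)\in U=[0,T')\times[0,1/(nT'))$ define $X_H(t,f)\in V_{S(\Gamma)}$ by the coefficients
$s_H(t+kT',f+\frac m{nT'})\,e^{2\pi\ii(f+m/(nT'))t}$. Then
\[
\|H\|^2=\int_U\|X_H\|^2,\qquad \|Hx_{N,g}\|^2=\int_U\|X_Hg\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
The first identity is clear. For $t\in[0,T')$ and $p\in\mathbb Z$, \eqref{eq:io} gives
\[
(Hx_{N,g})(t+pT')=\sqrt{nT'}\int_0^{1/(nT')}e^{2\pi\ii fpT'}\,[X_H(t,f)g]_p\,df .
\]
Apply Parseval's identity on each residue class of $p$ modulo $n$, and integrate over $t$.
\end{IEEEproof}

In particular, one may always take $\beta=\|g\|$. A \emph{random} $g$ will have i.i.d.\ standard complex Gaussian entries. Then $\|g\|\le2\sqrt n$ except with probability at most $e^{-n}$.

\section{Main Results}
Our starting point is the following theorem.

\begin{theorem}[\cite{HB11,HB13}]\label{th:HB}
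Let $\Delta$ be a multiple of $1/L$. Some $x$ stably identifies $\X$ if and only if $\Delta\le1/2$.
\end{theorem}

By \cite{Mal} and Lemma~\ref{le:zak}, a random $x_{N,g}$ almost surely has $\kappa(x_{N,g},1/2)<\infty$. We bound its condition number at all smaller areas.

\begin{theorem}\label{th:main}
Let $0<\Delta<1/2$ and $0<\eta<1/2$. Let $L$ be sufficiently large in terms of $\Delta$ and $\eta$, and let $T>0$ be arbitrary.
\begin{enumerate}
\item[(a)] For random $g$, with probability at least $1-1/L$,
\[\kappa(x_{L,g},\Delta)\le\exp(L^{1/2+\eta}).\]
\item[(b)] If $\Delta<1/4$, then for each $N$ and random $g$, with probability at least $1-1/L$,
\[\kappa(x_{N,g},\Delta)\le\exp(C_\Delta\log^2n).\]
\item[(c)] Every $g$ satisfies $\kappa(x_{1,g},\Delta)\ge L^{\Delta/4}/4$. Moreover, $\inf_x\kappa(x,\Delta)\to\infty$ as $L\to\infty$.
\end{enumerate}
\end{theorem}

Thus, for $\Delta<1/4$, the best condition number among the signals of \cite{HB11} lies between $L^{\Delta/4}/4$ and $L^{C_\Delta\log L}$. Theorem~\ref{th:main} allows the operator to be chosen after the weights are known. If it is chosen before, the rate in (b) extends to the whole range.

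\begin{theorem}\label{th:each}
Let $0<\Delta<1/2$, let $L$ be sufficiently large in terms of $\Delta$, and fix $N$ and any $H\in\X$. For random $g$, with probability at least $1-1/L$,
\[
\|H-H'\|\le\exp(C_\Delta\log^2n)\,\|Hx_{N,g}-H'x_{N,g}\|\qquad\text{for all }H'\in\X .
\]
\end{theorem}

For example, suppose that $y=Hx_{1,g}+w$ is observed. Every $H'\in\X$ that fits $y$ as well as $H$ does is then within $2L^{C_\Delta\log L}\|w\|$ of $H$.

We do not prove matching bounds. In particular, we do not know whether (b) holds for $1/4\le\Delta<1/2$, and we obtain no rate at $\Delta=1/2$.

\section{Lower Bounds in Theorem \ref{th:main}}
\begin{IEEEproof}[Proof of Theorem \ref{th:main}(c)]
Let $N=1$ and $k=\lfloor\Delta L\rfloor$. By \cite[Lem.~10.12]{FR}, there are at least $(L^2/(4k))^{k/2}\ge(L/2)^{k/2}$ sets $\Gamma$ of size $k$ whose pairwise intersections have size less than $k/2$. The matrices $X=k^{-1/2}\sum_{\gamma\in\Gamma}B_\gamma$ have norm one and are $1$-separated. Apply Lemma~\ref{le:zak} to the operators with $X_H\equiv X$. The vectors $Xg$ are then $\alpha$-separated and lie in the ball of radius $\beta$ in $\mathbb C^L$. Comparing volumes gives $(L/2)^{k/2}\le(3\beta/\alpha)^{2L}$, which implies the first claim.

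For the second claim, a dilation lets us assume $T=L^{-1/2}$. Let $a=\sqrt\Delta/4$, and fix an operator $G\ne0$ with a smooth nonnegative spreading function supported in $[0,a]^2$. The spreading function of $G^2$ is a twisted convolution supported in $[0,2a]^2$. It is nonzero because the phases in that convolution have positive real part.

Let $\pi(z)$ be the time-frequency shift by $z\in\mathbb Z^2\cap[0,\sqrt L-1]^2$. For large $L$, both $G\pi(z)$ and $G^2\pi(z)$ belong to $\X$, and the operators $G^2\pi(z)$ are pairwise orthogonal. Hence the functions $\beta^{-1}G(G\pi(z)x)$ are $(\alpha/\beta)\|G^2\|$-separated. They lie in the image under the compact operator $G$ of the ball of radius $\|G\|$ in $L^2$, a totally bounded set that does not depend on $L$ or $x$. Their number tends to infinity, so $\alpha/\beta\to0$ uniformly in $x$.
\end{IEEEproof}

\section{Upper Bound for $\Delta<1/4$}\label{sec:quarter}
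By Lemma~\ref{le:zak}, we must bound $\|Xg\|$ from below for all sparse $X$. A plain net argument fails, because a sparse $X$ may be close to a matrix of small rank, and then $\|Xg\|$ is small with non-negligible probability. We therefore sort the matrices by their approximate ranks at all scales, and show that a class with small ranks has a correspondingly small net.

Fix $0<\varepsilon\le1/2$ and $0<\rho\le\varepsilon/32$. Put $e_j=\rho^j$ and $\lambda=\log(1/\rho)$. For $\|X\|\le1$ and $j\in\mathbb Z$, let $r_j=r_j(X)$ be the least rank of a matrix within distance $e_j$ of $X$. The $r_j$ are nondecreasing and vanish for $j\le0$. Given $J\ge1$, we write
\[
R=\sum_{j<J}r_j .
\]

\begin{lemma}\label{le:ball}
Let $\mathcal T$ be a set of matrices of norm at most one with common $r_1,\dots,r_J$, and let $\mathcal N\subseteq\mathcal T$ be an $e_J$-net of $\mathcal T$. Then
\[
\mathbb P\big(\|g\|\le2\sqrt n\text{ and }\|Xg\|\le e_J\text{ for some }X\in\mathcal T\big)\le|\mathcal N|\,(3n)^{2r_J}e^{-2\lambda R}.
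\]
Moreover, each $X\in\mathcal T$ satisfies
\begin{equation}
\sum_{i\le r_J}\log(1+\sigma_i(X)/e_J)\le\lambda R+(\lambda+1)r_J.\label{eq:logdet}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $i\le r_J$, let $j(i)$ be the first $j$ with $r_j\ge i$. Then $\sum_i(J-j(i))=R$, and on $\mathcal T$ we have $e_{j(i)}/\sqrt n<\sigma_i\le e_{j(i)-1}$. The upper bound gives \eqref{eq:logdet}.

On the event in question, some $Y\in\mathcal N$ has $\|Yg\|\le3\sqrt n\,e_J$. By unitary invariance and $\mathbb P(|g_i|\le a)\le a^2$, this has probability at most $\prod_{i\le r_J}(3n\rho^{J-j(i)})^2$ for each $Y$.
\end{IEEEproof}

The next two lemmas, proved in the appendix, pass from accuracy $e_j$ to accuracy $e_{j+1}$. They involve a fixed matrix $W$, which is zero except in Section~\ref{sec:each}. The first lemma assumes that the support is approximately known.

\begin{lemma}\label{le:refine}
Let $|S|\le n$, $j\ge0$, and $Y\in\mathbb C^{n\times n}$. Let $\mathcal K$ be a set of matrices $X$ with $\|X\|\le1$, with common values $r_{j+2}=r$ and $r_{j-3}=r-\mu$, and with
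\[
\|X-Y\|\le e_j,\qquad\|\Pi_{S^c}(X-W)\|\le3e_{j+2}.
\]
Then there is a subspace $E\subseteq V_S$ with
\begin{equation}
\max_\gamma\|\Pi_EB_\gamma\|^2\le\frac{2r}{(1-\varepsilon)n},\qquad\dim E\le\frac{2r|S|}{(1-\varepsilon)n},\label{eq:flat}
\end{equation}
and a partition of $\mathcal K$ into at most $n^{C\mu}$ classes, within each of which
\begin{equation}
\|\Pi_E(X-X')\|\ge\|X-X'\|-e_{j+1}/2.\label{eq:proj}
\end{equation}
In particular, an $e_{j+1}$-separated subset of a class has at most $(5/\rho)^{2\dim E}$ elements.
\end{lemma}

The second lemma bounds the cost of locating the support. Suppose that $X-W$ is $s$-sparse, $s\le n$. Let $k_j\le s$ be the least $k$ such that $X-W$ is within $e_j$ of a $k$-sparse matrix, and put
\[
d_j=k_{j+3}-k_{j+2}+1,\qquad q_j=\big\lfloor144^2\rho^{-4}\,r_{j+2}\,d_j\log(2n)/n\big\rfloor .
\]

\begin{lemma}\label{le:support}
Given $W,Y,j,q$ and $r\ge1$, there is a list of at most $(5n^2)^q$ sets of size $s$ with the following property. If $\|X\|\le1$, $X-W$ is $s$-sparse, $\|X-Y\|\le e_j$, $r_{j+2}=r$, and $q_j=q$, then $\|\Pi_{S^c}(X-W)\|\le3e_{j+2}$ for some $S$ in the list.
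\end{lemma}

\begin{proposition}\label{pr:A}
Let $0<\delta<1/2$, let $n$ be sufficiently large in terms of $\delta$, and let $s\le\delta n$. There is $a_0=\exp(-C_\delta\log^2n)$ such that, for each $W$, with probability at least $1-e^{-n}-e^{-3\log^2n}$, we have $\|g\|\le2\sqrt n$ and
\[
\|Xg\|\ge a_0\quad\text{whenever $1/4\le\|X\|\le1$ and $X-W$ is $s$-sparse.}
\]
\end{proposition}
\begin{IEEEproof}
Choose $\varepsilon$ with $\vartheta=2\delta/(1-\varepsilon)<1$, and then $\rho\le\varepsilon/32$ with $\vartheta\log(5/\rho)\le\lambda-3$. Let $\zeta\in(0,1)$ be a small constant, fixed below, and put $J_1=\lceil6\zeta^{-1}\log^2n\rceil\le n$.

\emph{1) Choice of a scale.} Let $X$ be as in the statement, so that $r_1\ge1$. For $j\ge0$ put
\[
c_j=\log n\cdot\log\frac{r_{j+2}}{r_{j+1}}+\frac{d_j\log^2n}{n}\ge0.
\]
Telescoping gives $\sum_{j=0}^{J_1-1}c_j\le3\log^2n$. Let $J\in\{0,\dots,J_1\}$ minimize $\sum_{j=0}^{J-1}(c_j-\zeta)$. The minimum lies between $-\zeta J$ and $-3\log^2n$, so $J\ge3\zeta^{-1}\log^2n$. Minimality also gives
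\begin{equation}
\sum_{j=i}^{J-1}(c_j-\zeta)\le0\qquad(0\le i<J).\label{eq:ballot}
\end{equation}
By \eqref{eq:ballot}, $r_{i+1}\ge r_{J+1}/e$ whenever $2\le J-i\le\zeta^{-1}\log n$. Hence $r_{J+1}\log n\le6\zeta R$. Since $r_{j+2}$ is nondecreasing, summation by parts in \eqref{eq:ballot} gives $\sum_{j=0}^{J-1}r_{j+2}c_j\le\zeta(R+2r_{J+1})$. As $q_j\log n\le Cr_{j+2}c_j$, we obtain
\begin{equation}
\Big(r_{J+1}+\sum_{j=0}^{J-1}q_j\Big)\log n\le C\zeta R,\label{eq:overhead}
\end{equation}
with $C$ independent of $\zeta$. Call $(J;r_1,\dots,r_{J+1};q_0,\dots,q_{J-1})$ the \emph{type} of $X$.

\emph{2) One type.} Let $\mathcal T$ be the set of all $X$ of a given type. It lies in the ball of radius $e_0$ about zero. By Lemmas~\ref{le:support} and~\ref{le:refine}, for $0\le j<J$ the part of $\mathcal T$ in a ball of radius $e_j$ is covered by at most
\[
(5n^2)^{q_j}\,n^{C(r_{j+2}-r_{j-3})}\,(5/\rho)^{2\vartheta r_{j+2}}
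\]
balls of radius $e_{j+1}$ centered in $\mathcal T$. Multiply these bounds, using $\sum_{j=0}^{J-1}(r_{j+2}-r_{j-3})\le5r_{J+1}$ and \eqref{eq:overhead}. This gives an $e_J$-net with $\log|\mathcal N|\le2(\lambda-3)R+C\zeta R$. For small $\zeta$, the probability in Lemma~\ref{le:ball} is therefore at most $e^{-5R}$.

\emph{3) All types.} We have $J\le R+1$. For small $\zeta$, the $2J+1$ integers $r_j,q_j$ in a type have sum at most $2R$. So at most $\sum_{J\le R+1}2^{2R+2J+1}\le16^{R+1}$ types have a given $R$. The sum of $16^{R+1}e^{-5R}$ over $R\ge3\log^2n-1$ is at most $e^{-3\log^2n}$. Any $a_0\le e_{J_1}$ will now do.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}(b)]
For $H_1,H_2\in\X$, the matrices $X_{H_1-H_2}(t,f)$ are $\lfloor2\Delta n\rfloor$-sparse. Apply Proposition~\ref{pr:A} with $W=0$ and $\delta=2\Delta$. Lemma~\ref{le:zak} then gives $\alpha=a_0$ and $\beta=2\sqrt n$.
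\end{IEEEproof}

\section{Upper Bound for $\Delta<1/2$}
The restriction $\Delta<1/4$ came from the factor two in \eqref{eq:flat}. We now remove that factor for each fixed support, with a failure probability small enough for a union bound over all supports. In this section $N=L$, $n=L^3$, $\varepsilon=1/2$, and $\delta=2\Delta<1$. We fix $S=S(\Gamma)$ with $1\le|\Gamma|\le\delta L$. Thus $s=|S|\le\delta n$ and $S\subseteq\{0,\dots,L^2-1\}^2$.

The correct constant comes from the following inequality, proved in the appendix. Put $F(X)=\sum_i\log(1+\sigma_i(X))$. Rotfel'd's inequality \cite[Thm.~IV.2.14]{Bha} gives $F(X+X')\le F(X)+F(X')$.

\begin{lemma}\label{le:volume}
Let $\psi(X)=F(X)/n+(2/L)\log^+\|X\|$. Every random $Z\in V_S$ with a density and a finite second moment satisfies
\[
\mathsf h(Z)\le s\log\E e^{2\psi(Z)}+Cn\log n .
\]
\end{lemma}

The error term is too large for matrices of small rank. We reduce it by adding many randomly shifted copies of such matrices.

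\begin{proposition}\label{pr:B}
Let $1\le J\le L$, and let $\mathcal N\subset V_S$ be an $e_J$-separated set of matrices of norm one with common $r_1,\dots,r_{J+1}$. With $r=r_{J+1}$,
\[
\log|\mathcal N|\le2\delta\lambda R+47Jr+Cr\log n .
\]
\end{proposition}
\begin{IEEEproof}
\emph{1) Nested partitions.} We construct successively finer partitions $\mathcal P_0,\mathcal Q_0,\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal N$. Each part of $\mathcal P_j$ lies within $e_j$ of a center. Start with $\mathcal P_0=\{\mathcal N\}$ and center zero. Split the parts of $\mathcal P_j$ by Lemma~\ref{le:refine} to obtain $\mathcal Q_j$. In each class of $\mathcal Q_j$, take a maximal $e_{j+1}$-separated subset as the new centers, and assign each element to a nearest one. This defines $\mathcal P_{j+1}$. The parts of $\mathcal P_J$ are singletons. For the uniform distribution on $\mathcal N$, the chain rule and the bound on the number of classes give
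\begin{equation}
\log|\mathcal N|\le\sum_{j=0}^{J-1}\mathsf H(\mathcal P_{j+1}\mid\mathcal Q_j)+Cr\log n.\label{eq:chain}
\end{equation}

\emph{2) Superposition.} Let $b=\lceil\rho^2n/r\rceil$. Draw $\mathbf X=(X_1,\dots,X_b)$ uniformly from $\mathcal N^b$ and, independently, $\mathbf w=(w_1,\dots,w_b)$ uniformly from $(\mathbb Z_n^2)^b$. The map $\mathcal D_wX=nB_wXB_w^*$ preserves singular values. It multiplies $X_\gamma$ by a character of $w$, and distinct $\gamma$ give distinct characters. Hence, for uniform $w$ and any of the subspaces $E$ used in step 1, \eqref{eq:flat} yields
\begin{equation}
\E_w\|\Pi_E\mathcal D_wK\|^2=\sum_\gamma|K_\gamma|^2\|\Pi_EB_\gamma\|^2\le\frac{4r}n\|K\|^2,\qquad\dim E\le4r.\label{eq:interf}
\end{equation}
Let $G_j$ be Gaussian in $V_S$, independent of $(\mathbf X,\mathbf w)$, with i.i.d.\ circularly symmetric coefficients of variance $e_j^2/r$. Couple these so that $G_j-G_{j+1}$ is independent of $G_{j+1}$. Put
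\[
Z_j=\sum_{i=1}^b\mathcal D_{w_i}X_i+G_j,\qquad I_j=\mathsf I(\mathbf X;Z_j\mid\mathbf w).
\]

\emph{3) Lower bound on $I_J$.} Fix $0\le j<J$, and let $\mathcal C$ record the classes of $X_1,\dots,X_b$ in $\mathcal Q_j$. Data processing gives $\mathsf I(\mathcal C;Z_{j+1}\mid\mathbf w)\ge\mathsf I(\mathcal C;Z_j\mid\mathbf w)$. Therefore
\begin{equation}
I_{j+1}-I_j\ge\mathsf I(\mathbf X;Z_{j+1}\mid\mathcal C,\mathbf w)-\mathsf I(\mathbf X;Z_j\mid\mathcal C,\mathbf w).\label{eq:incr}
\end{equation}
Given $(\mathcal C,\mathbf w)$, the $X_i$ are independent, with means $\bar X_i$ and total variances at most $e_j^2$ each. The information through a Gaussian channel is at most the total signal variance divided by the noise variance per coordinate. So the last term of \eqref{eq:incr} is at most $br$.

To bound the other term, let $E_i$ be the subspace attached to the class of $X_i$, and let $Y_i$ be the center of the part of $\mathcal P_{j+1}$ containing $X_i$. Consider the estimator
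\[
\hat Y_i=\Pi_{E_i}\mathcal D_{w_i}^{-1}\Big(Z_{j+1}-\sum_{l\ne i}\mathcal D_{w_l}\bar X_l\Big).
\]
The error $\hat Y_i-\Pi_{E_i}X_i$ is a sum of $b-1$ interference terms and one noise term, which are conditionally independent and centered. By \eqref{eq:interf}, its second moment is at most
\[
(b-1)\frac{4r}ne_j^2+4r\,\frac{e_{j+1}^2}r\le8e_{j+1}^2 .
\]
So $D=\|\hat Y_i-\Pi_{E_i}Y_i\|$ has mean at most $4e_{j+1}$.

Given $\mathcal C$, the possible values of $Y_i$ have $e_{j+1}/2$-separated projections onto $E_i$, by \eqref{eq:proj}. Order them by the distance of the projection from $\hat Y_i$, and let $k$ be the position of the true value. Comparing volumes gives $k\le(1+4D/e_{j+1})^{8r}$, so $\E\log k\le8r\log17$. Comparison with the distribution $6/(\pi k)^2$ yields
\[
\mathsf H(Y_i\mid Z_{j+1},\mathcal C,\mathbf w)\le\mathsf H(k)\le2\E\log k+\log(\pi^2/6)\le46r .
\]
Hence the first term on the right of \eqref{eq:incr} is at least $b\,\mathsf H(\mathcal P_{j+1}\mid\mathcal Q_j)-46br$. Summing over $j$ and using \eqref{eq:chain},
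\begin{equation}
I_J\ge b\,(\log|\mathcal N|-47Jr-Cr\log n).\label{eq:low}
\end{equation}

\emph{4) Upper bound on $I_J$.} We have
\[
I_J\le\mathsf h(Z_J/e_J)-\mathsf h(G_J/e_J)\le\mathsf h(Z_J/e_J)+n\log n .
\]
Replacing each $X_i$ by a best approximation of rank $r_J$ changes $Z_J/e_J$ by a matrix of norm at most $b$. Put $\xi=b+\|G_J\|/e_J$. Subadditivity of $F$ and \eqref{eq:logdet} give
\[
F(Z_J/e_J)\le b\lambda R+(\lambda+1)br+n\log(1+\xi).
\]
Also $\|Z_J/e_J\|\le e^{\lambda J}(1+\xi)$. Since $br\le2n$ and $J\le L$, it follows that
\[
\psi(Z_J/e_J)\le b\lambda R/n+C+2\log(1+\xi).
\]
As $\E(1+\xi)^4\le Cn^4$, Lemma~\ref{le:volume} gives $I_J\le2\delta b\lambda R+Cn\log n$. Compare with \eqref{eq:low} and divide by $b\ge\rho^2n/r$.
\end{IEEEproof}

For the union bound, $R$ has to be large. This follows from an uncertainty principle, also proved in the appendix.

\begin{lemma}\label{le:rank}
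Let $L\ge4$, $X\in V_S$, $\|X\|=1$, and $1\le m\le L$. If $e_j\le n^{-m}/2$, then $r_j\ge m/3$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}(a)]
Put $A=3^{10/\eta}$, and choose $\rho\le1/64$ with $2(1-\delta)\lambda\ge96A+5$. Let $X\in V_S$ have norm one. Consider $h=3^i\lceil L^{1/2+\eta/3}\rceil$ for $0\le i<k=\lceil(\eta/3)\log_3L\rceil$. Since $A^k>n$, one of these values satisfies $r_{3h}\le Ar_h$. Take $J=2h$ and $r=r_{J+1}$. For large $L$,
\[
J\le4L^{1/2+2\eta/3}\le L,\qquad R\ge hr_h\ge\frac{Jr}{2A}.
\]
Lemma~\ref{le:rank} with $j=h$ and $m=\lfloor h/\log n\rfloor$ also gives $R\ge hm/3\ge L^{1+\eta/2}$.

Now call $(J;r_1,\dots,r_{J+1})$ the type of $X$. Within each type take a maximal $e_J$-separated set $\mathcal N$. By Proposition~\ref{pr:B}, and since $J/\log n\to\infty$, the probability in Lemma~\ref{le:ball} is at most
\[
\exp\big(-2(1-\delta)\lambda R+48Jr\big)\le e^{-5R}.
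\]
The ranks in a type have sum at most $2R$. As in Section~\ref{sec:quarter}, at most $16^{R+1}$ types have a given $R$. The sum over all types is thus at most $\exp(-L^{1+\eta/2})$.

There are at most $(L^2+1)^L$ sets $\Gamma$ to consider. Hence, with probability at least $1-1/L$, we have $\|g\|\le2\sqrt n$ and
\[
\|Xg\|\ge\exp(-4\lambda L^{1/2+2\eta/3})\,\|X\|
\]
for all $X\in V_{S(\Gamma)}$ and all $|\Gamma|\le2\Delta L$. Lemma~\ref{le:zak} completes the proof.
\end{IEEEproof}

\section{Identification of a Fixed $H\in\X$}\label{sec:each}
When $H$ is fixed, only the support of the competitor $H'$ varies. Proposition~\ref{pr:A} can then be used with $\delta=\Delta$.

\begin{IEEEproof}[Proof of Theorem \ref{th:each}]
Let $s=\lfloor\Delta n\rfloor$ and $a=a_0/2$. Call $g$ \emph{good for $W$} if $\|g\|\le2\sqrt n$ and $\|Xg\|\ge a\|X\|$ for every $X$ such that $X-W$ is $s$-sparse. We claim that, for each $W$, this fails with probability at most $n^{-5}$.

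For $i\in\mathbb Z$, let $W^{(i)}$ retain those coefficients of $2^{-i}W$ whose modulus lies in $[a_0n^{-3},1]$. Each coefficient is retained for $O(\log^2n)$ values of $i$, so there are at most $n^3$ distinct matrices $W^{(i)}$. Except with probability $n^{-5}$, the conclusion of Proposition~\ref{pr:A} holds for all of them.

Let $X\ne0$ and $X-W\in V_S$ with $|S|\le s$. Choose $i$ so that $X'=2^{-i}X$ has norm in $(1/2,1]$. Obtain $X''$ from $X'$ by deleting the coefficients outside $S$ of modulus less than $a_0n^{-3}$. Then $X''-W^{(i)}\in V_S$, $\|X'-X''\|\le a_0n^{-2}$, and $1/4\le\|X''\|\le1$. So $\|X'g\|\ge a_0-2a_0n^{-3/2}\ge a$, which proves the claim.

Let $U_g$ be the set of $(t,f)\in U$ such that $g$ is good for $X_H(t,f)$. Apply Fubini's theorem and Markov's inequality for each of the $n^2$ indices $\gamma$. With probability at least $1-3n^{-3}$, the vector $g$ is good for $W=0$ and
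\[
\int_U|(X_H)_\gamma|^2\le2\int_{U_g}|(X_H)_\gamma|^2\qquad\text{for all }\gamma .
\]
Assume this, and let $H'\in\X$ have support region $M_\Gamma$ of area at most $\Delta$. Put $S=S(\Gamma)$, $X=X_H-X_{H'}$, and $D=\|Hx_{N,g}-H'x_{N,g}\|$. Since $X-X_H\in V_S$,
\[
\int_U\|\Pi_{S^c}X\|^2\le2\int_{U_g}\|X\|^2\le2a^{-2}D^2 .
\]
Goodness for $W=0$ gives $a\|\Pi_SX\|\le\|Xg\|+2\sqrt n\,\|\Pi_{S^c}X\|$ on all of $U$. Together with Lemma~\ref{le:zak}, these bounds yield $\|H-H'\|\le6\sqrt n\,a^{-2}D$.
\end{IEEEproof}

\appendix
In the first two proofs, fix a singular value decomposition of $Y$. Let $P$ and $Q$ project onto its $r$ leading left and right singular vectors, and put $Y_r=PYQ$. Let $X^{(0)}$ be the truncation of a singular value decomposition of $X$ to rank $r=r_{j+2}$. Since $Y_r$ is a best approximation of rank at most $r$,
\begin{equation}
\|X-X^{(0)}\|\le e_{j+2},\qquad\|X^{(0)}-Y_r\|\le2\|X^{(0)}-Y\|\le4e_j.\label{eq:trunc}
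\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{le:refine}]
The map $\Phi K=(I-P)K(I-Q)$ is an orthogonal projection. Since $\sqrt nB_\gamma$ is unitary, $\|B_\gamma-\Phi B_\gamma\|^2\le2r/n$. Let $E$ be spanned by the eigenvectors of $\Pi_S\Phi\Pi_S$ on $V_S$ with eigenvalue at most $\varepsilon$. Then $(1-\varepsilon)\Pi_E\preceq\Pi_S(I-\Phi)\Pi_S$, which gives \eqref{eq:flat}. Also
\begin{equation}
\|K-\Pi_EK\|\le\varepsilon^{-1}\|\Pi_S\Phi K\|\qquad(K\in V_S).\label{eq:dist}
\end{equation}

Let $X\in\mathcal K$, and let $X^{(1)}$ be its truncation to rank $r-\mu$. Then $\|X^{(0)}-X^{(1)}\|_*\le\sqrt\mu\,e_{j-3}$. Suppose that $X^{(1)}\ne0$, and put $\sigma=\sigma_{r-\mu}(X)$. Minimality of $r_{j-3}$ gives $(\mu+1)\sigma^2\ge e_{j-3}^2-e_{j+2}^2\ge e_{j-3}^2/4$. The matrix $X^{(1)}$ is obtained from $X^{(0)}$ by a projection on either side. So \eqref{eq:trunc} shows that $(I-P)X^{(1)}$ and $X^{(1)}(I-Q)$ have norm at most $4e_j$. Inserting the pseudoinverse of $X^{(1)}$ between these two factors gives
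\[
\|\Phi X^{(1)}\|_*\le16e_j^2/\sigma\le32\sqrt{\mu+1}\,e_{j+3}\le\sqrt{\mu+1}\,e_{j+2}.
\]
In all cases we can therefore write
\[
\Phi X=Z+Z',\qquad\|Z\|_*\le2\sqrt\mu\,e_{j-3},\qquad\|Z'\|\le2e_{j+2},
\]
taking $Z=\Phi X^{(0)}$ if $\mu\ge1$ and $Z=0$ if $\mu=0$.

Let $G\in V_S$ have i.i.d.\ standard complex Gaussian coefficients. Since $\sum_SB_\gamma B_\gamma^*=\sum_SB_\gamma^*B_\gamma\preceq I$, the matrix Gaussian series bound \cite{Tro} gives $\E\|G\|_\op\le C\sqrt{\log n}$. By duality, this bounds the Gaussian width of $\{\Pi_SZ:\|Z\|_*\le1\}$. By Sudakov's inequality \cite{LT}, that set has an $a$-net of size at most $\exp(Ca^{-2}\log n)$ for every $a>0$. Hence the possible matrices $\Pi_SZ$ have an $e_{j+2}$-net of size at most $n^{C\mu}$. Partition $\mathcal K$ according to a nearest net point.

If $X,X'$ are in one class, then $\|\Pi_S\Phi(X-X')\|\le6e_{j+2}$ and $\|\Pi_{S^c}(X-X')\|\le6e_{j+2}$. Apply \eqref{eq:dist} to $K=\Pi_S(X-X')$. The distance from $X-X'$ to $E$ is then at most $(12/\varepsilon+6)e_{j+2}\le e_{j+1}/2$, which proves \eqref{eq:proj}. The last assertion follows by comparing volumes in the ball of radius $e_j$ about $\Pi_EY$ in $E$.
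\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{le:support}]
Put $\xi^2=\log(2n)/(q+1)$. Following \cite{ACHKN}, we first find at most $(5n^2)^q$ matrices $Z'$ such that each $Z$ with $\|Z\|_*\le1$ satisfies
\begin{equation}
\max_\gamma|Z_\gamma-Z'_\gamma|\le3\xi/\sqrt n\label{eq:sup}
\end{equation}
for one of them. If $\xi>1$, take $Z'=0$. Otherwise, use the singular value decomposition to write $Z/2$ as the upper right block of a positive semidefinite $2n\times2n$ matrix $\varrho$ of trace one. Consider the $4n^2$ Hermitian unitary matrices
\[
O=\sqrt n\begin{pmatrix}0&\omega B_\gamma\\ \bar\omega B_\gamma^*&0\end{pmatrix},\quad\omega\in\{\pm1,\pm\ii\},\qquad\text{for which }\tr(O\varrho)=\sqrt n\,\mathrm{Re}(\bar\omega Z_\gamma).
\]
Start with $G=0$, and put $\varrho_G=e^G/\tr e^G$. As long as some $O$ has $\tr O(\varrho-\varrho_G)>2\xi$, replace $G$ by $G+\xi O$. The potential $\log\tr e^G-\tr(\varrho G)$ is nonnegative and starts at $\log(2n)$. By the Golden--Thompson inequality and $e^{\xi O}\preceq(1+\xi^2)I+\xi O$, each step decreases it by more than $\xi^2$. So there are at most $q$ steps, and at most $(4n^2+1)^q$ possible final matrices $G$. Twice the upper right block of the final $\varrho_G$ satisfies \eqref{eq:sup}.

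By \eqref{eq:trunc}, we may apply this to $Z=(X^{(0)}-Y_r)/(6\sqrt r\,e_j)$. Let $v$, $\hat v$, and $u$ be the coefficient vectors of $X-W$, $Y_r+6\sqrt r\,e_jZ'-W$, and $X-X^{(0)}$. The definition of $q_j$ gives
\[
|v_\gamma-\hat v_\gamma|\le\theta+|u_\gamma|,\qquad\theta=e_{j+2}/(8\sqrt{d_j}).
\]
Let $S$ index the $s$ largest $|\hat v_\gamma|$, with a fixed rule for ties. These sets, one for each $Z'$, form the list.

Match the indices $\gamma\notin S$ with $v_\gamma\ne0$ injectively to indices $\gamma'\in S$ with $v_{\gamma'}=0$. From $|\hat v_\gamma|\le|\hat v_{\gamma'}|$ we get $|v_\gamma|\le2\theta+|u_\gamma|+|u_{\gamma'}|$. The entries outside $S$ with $|v_\gamma|>4\theta$ therefore have total energy at most $8\|u\|^2\le8e_{j+2}^2$.

The entries with $|v_\gamma|\le4\theta$ have total energy at most $e_{j+2}^2$. This is clear if $k_{j+2}=0$. Otherwise the $k_{j+2}$-th largest modulus $a$ satisfies $d_ja^2>e_{j+2}^2-e_{j+3}^2$. So $a>4\theta$, and none of these entries is among the $k_{j+2}$ largest. Adding the two bounds gives $\|\Pi_{S^c}(X-W)\|\le3e_{j+2}$.
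\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{le:volume}]
Put $\ell=L^2$. For $X\in V_S$ and $z\in\mathbb C^2$, let $X(z)=\sum z_1^kz_2^mX_{(k,m)}B_{(k,m)}$, where $0\le k,m<\ell$. Define
\[
u(X)=\frac1n\int_{|z_1|=|z_2|=1}\log|\det X(z)|\,dz,
\]
with normalized measure. This is the logarithm of a Fuglede--Kadison determinant. It is plurisubharmonic on $V_S$, and $u(cX)=u(X)+\log|c|$.

\emph{1) We have $u\le\psi$.} Let $|z_1|=|z_2|=1$. Conjugating $B_{(k,m)}$ by $\operatorname{diag}(z_1^p)_{0\le p<n}$ multiplies it by $z_1^k$, except in the first $\ell$ rows. In the Fourier basis the same holds for $z_2^m$. So $X(z)$ differs from a unitary conjugate of $X$ by a matrix of rank at most $2\ell$. Hence $\sigma_{i+2\ell}(X(z))\le\sigma_i(X)$. The first $2\ell$ singular values are at most $\|X(z)\|=\|X\|$, and $2\ell/n=2/L$.

\emph{2) We have $\vol\{u<0\}\le(Cn)^s$.} Order $S$ lexicographically as $\gamma_1,\dots,\gamma_s$. Suppose that the coefficients of $X$ before $\gamma_i=(k,m)$ vanish. Then $z_1^{-k}X(z)$ is a polynomial in $z_1$. By subharmonicity, replacing it by its value at $z_1=0$ does not increase the integral defining $u$. The same step in $z_2$ gives
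\begin{equation}
u(X)\ge\log(|X_{\gamma_i}|/\sqrt n).\label{eq:jensen}
\end{equation}

We use the Ohsawa--Takegoshi theorem \cite{OT} in the following form \cite{Blo}. Let $\Omega\subset\mathbb C^d$ be a bounded pseudoconvex domain on which $|v_1|<a$. Then each square-integrable holomorphic function $\phi$ on $\Omega'=\Omega\cap\{v_1=0\}$ has a holomorphic extension $\tilde\phi$ with $\int_\Omega|\tilde\phi|^2\le\pi a^2\int_{\Omega'}|\phi|^2$. If $\Omega$ is balanced, averaging over circles gives $\int_\Omega|\tilde\phi|^2\ge|\tilde\phi(0)|^2\vol\Omega$. Taking $\phi=1$, we get $\vol\Omega\le\pi a^2\vol\Omega'$. This also holds for $d=1$, where a point has volume one.

Let $\Omega_0$ be the intersection of $\{u<0\}$ with an open ball about zero, and let $\Omega_i=\Omega_{i-1}\cap\{X_{\gamma_i}=0\}$. These sets are bounded, balanced, and pseudoconvex in their respective subspaces. By \eqref{eq:jensen}, $|X_{\gamma_i}|<\sqrt n$ on $\Omega_{i-1}$. Hence $\vol\Omega_0\le(\pi n)^s$. Now let the radius of the ball tend to infinity.

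\emph{3) The entropy bound.} We may assume that $a=\E e^{2\psi(Z)}$ is finite. By homogeneity,
\[
\int_{V_S}\exp(-e^{2u}/a)=a^s\,s!\,\vol\{u<0\}.
\]
Apply Gibbs' inequality with the density proportional to this integrand. By steps 1 and 2,
$\mathsf h(Z)\le s\log a+\log(s!\,(Cn)^s)+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{le:rank}]
Let $P_1$ project onto the $m$ standard basis vectors $v$ with the largest $\|v^*X\|$. Define $P_2$ likewise in the Fourier basis. Then $\|P_1P_2\|_\op\le m/\sqrt n\le1/2$, so $\|P_1X\|^2+\|P_2X\|^2\le3/2$. In one of the two bases, the unselected vectors thus carry energy at least $1/4$. Each of the $m$ selected vectors of that basis then has $\|v^*X\|^2\ge1/(4n)$.

Let $\mathsf A\in\{\mathsf M,\mathsf D\}$ be the matrix that is diagonal in this basis. Its eigenvalues are the $n$th roots of unity, which are at least $4/n$ apart. Let $\phi$ be a polynomial of degree less than $m$, and let $\|\phi\|_1$ be the sum of the moduli of its coefficients. Lagrange interpolation at the $m$ selected eigenvalues $\omega$ gives
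\[
\|\phi\|_1\le(n/2)^{m-1}\sum_\omega|\phi(\omega)|\le(n/2)^{m-1}\sqrt{4mn}\,\|\phi(\mathsf A)X\|\le n^m\|\phi(\mathsf A)X\|.
\]
So the matrices $K=\phi(\mathsf A)X$ form an $m$-dimensional space. Since $S$ is a union of $L\times L$ blocks and $m\le L$, this space lies in some $V_{S'}$ with $|S'|\le2|S|\le2n$.

Let $Q$ project onto the $r_j$ leading right singular vectors of $X$. Then $\|K(I-Q)\|\le\|\phi\|_1e_j\le\|K\|/2$, so $\|KQ\|^2\ge\frac34\|K\|^2$. Summing over an orthonormal basis of the $m$-dimensional space gives
\[
\tfrac34m\le\sum_{\gamma\in S'}\|B_\gamma Q\|^2=|S'|\,r_j/n\le2r_j .
\]
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Kai} T. Kailath, ``Measurements on time-variant communication channels,'' \emph{IRE Trans. Inf. Theory}, vol. 8, 1962.
\bibitem{Bel} P. A. Bello, ``Measurement of random time-variant linear channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, 1969.
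\bibitem{KP} W. Kozek and G. E. Pfander, ``Identification of operators with bandlimited symbols,'' \emph{SIAM J. Math. Anal.}, vol. 37, 2005.
\bibitem{PW06} G. E. Pfander and D. F. Walnut, ``Measurement of time-variant linear channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{HB11} R. Heckel and H. B\"olcskei, ``Compressive identification of linear operators,'' \emph{Proc. IEEE ISIT}, 2011, arXiv:1105.5215.
\bibitem{HB13} R. Heckel and H. B\"olcskei, ``Identification of sparse linear operators,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{PW16} G. E. Pfander and D. F. Walnut, ``Sampling and reconstruction of operators,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Shm} Y. Shmalo, ``Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem,'' arXiv:2607.06249, 2026.
\bibitem{LPW} J. Lawrence, G. E. Pfander, and D. Walnut, ``Linear independence of Gabor systems in finite dimensional vector spaces,'' \emph{J. Fourier Anal. Appl.}, vol. 11, 2005.
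\bibitem{Mal} R.-D. Malikiosis, ``A note on Gabor frames in finite dimensions,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 38, 2015.
\bibitem{Li} D. Li, ``Explicit full-spark Gabor windows with quantitative phase retrieval,'' arXiv:2609.09614, 2026.
\bibitem{PR} G. E. Pfander and H. Rauhut, ``Sparsity in time-frequency representations,'' \emph{J. Fourier Anal. Appl.}, vol. 16, 2010.
\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.
\bibitem{SS} P. Salanevich and N. Q. D. Strachan, ``Robustness to noise and erasures of Gabor frames in finite dimensions,'' arXiv:2509.01325, 2025.
\bibitem{Gro} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Liu} Y.-K. Liu, ``Universal low-rank matrix recovery from Pauli measurements,'' \emph{Proc. NIPS}, 2011.
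\bibitem{ACHKN} S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, ``Online learning of quantum states,'' \emph{Proc. NeurIPS}, 2018.
\bibitem{HS} M. Hochman and P. Shmerkin, ``Local entropy averages and projections of fractal measures,'' \emph{Ann. of Math.}, vol. 175, 2012.
\bibitem{DK} J.-P. Demailly and J. Koll\'ar, ``Semi-continuity of complex singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 34, 2001.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Tro} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{OT} T. Ohsawa and K. Takegoshi, ``On the extension of $L^2$ holomorphic functions,'' \emph{Math. Z.}, vol. 195, 1987.
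\bibitem{Blo} Z. B{\l}ocki, ``Suita conjecture and the Ohsawa--Takegoshi extension theorem,'' \emph{Invent. Math.}, vol. 193, 2013.
\end{thebibliography}

\end{document}
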